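# The Price of an Unknown Solution Bound in Ill-posed Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a convex function $g$ over the minimizers of a convex function $f$. Regularization schemes need no bound on the solution, but they lose accuracy at one level to gain it at the other. Level-set schemes are nearly optimal at both levels, but must be given such a bound. We prove that no first-order method, even a randomized one, has both advantages. For a general prescribed guarantee on $g$, we determine the best possible error in $f$, up to constants and a logarithmic overhead in oracle calls. The result covers nonsmooth, smooth and Hölder-smooth functions. In particular, the bias of Tikhonov regularization is shared by every method with the same outer guarantee. For deterministic methods, the trade-off appears at all late iterations on one least-squares problem whose solution is the starting point.

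## I. Introduction

We study the problem
$$\text{minimize } g(x)\quad\text{s.t.}\quad x\in\operatorname{argmin}\{f(x):x\in X\}.\tag{P}$$

**Assumption 1.**

- (a) $X\subseteq\mathbb R^n$ is closed and convex and contains the starting point $0$.
- (b) Each $h\in\{f,g\}$ is finite and convex on $\mathbb R^n$. For some $L_h>0$ and $\nu_h\in[0,1]$, all its subgradients satisfy $\|\tilde\nabla h(x)-\tilde\nabla h(y)\|\le L_h\|x-y\|^{\nu_h}$ for $x\ne y$.
- (c) $g$ is $\mu$-strongly convex with $\mu\ge0$. If $\mu>0$, then $\nu_g=1$ and $\mu\le L_g$.
- (d) (P) has a solution.

The exponent $0$ covers nondifferentiable Lipschitz functions, and the exponent $1$ covers smooth ones. Let $f^*$ and $g^*$ be the values at a solution. The *inner* and *outer errors* of $\hat x\in X$ are $f(\hat x)-f^*$ and $g(\hat x)-g^*$. We measure an instance by
$$R=\min\{\|x\|:x\text{ solves (P)}\},\qquad \Delta=g^*-\inf_Xg.$$

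A *method* knows $X,L_h,\nu_h,\mu$, but not $R$ or $\Delta$. It may be randomized. One oracle call returns the values of $f$ and $g$ and a subgradient of each, so block coordinate methods are included. For a single function $h$ with a minimizer of norm at most $r$, the optimal error after $N$ calls in high dimension has order [14], [15]
$$e_h(r,N)=L_h\,r^{1+\nu_h}N^{-(1+3\nu_h)/2}.$$

### A. Motivating examples

Both examples come from [1].

(i) **Nonlinear constraints.** A feasible convex program with Lipschitz constraints $h_i(x)\le0$ has the form (P) with $f=\sum_i\max\{0,h_i\}$. Here $f^*=0$ is known, but $R$ usually is not.

(ii) **Linear inverse problems.** In deblurring, $X=\mathbb R^n$, $f(x)=\|Ax-b\|^2$, and $g$ is a penalty. The solution depends discontinuously on $A$, which makes $R$ hard to estimate.

### B. Existing methods

Regularization schemes work with $f+\eta g$ [3]. Kaushik and Yousefian [1] noted the lack of guidance on choosing $\eta$, and let it decrease within a randomized block subgradient method. For bounded $X$ they proved the inner rate $\mathcal O(N^{-(1/2-\delta)})$. Later work obtained inner and outer rates $N^{-a}$ and $N^{-b}$. The sum $a+b$ is $1/2$ for nonsmooth problems [2], $1$ for proximal gradient steps [4], and $2$ with acceleration [5], [6]. See also [7]. In each case the two levels share the exponent that a single level would receive.

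Bisection and level-set schemes [8], [9] remove this trade-off. The scheme of [9] attains $e_f(M,N)$ and $e_g(M,N)$ up to logarithms, given a bound $M$ on the domain or on $R$. No such bound is needed if both $f^*$ and $g^*$ are given [11].

For single-level problems, not knowing $R$ costs at most logarithmic factors [12], [13]. This suggests looking for a method that attains $e_f(R,N)$ and $e_g(R,N)$ without knowing $R$. The lower bounds of [9] leave this possibility open. They are the two single-level bounds, together with an impossibility result for the two-sided error $|g(\hat x)-g^*|$.

### C. Main contributions

Suppose that a method promises outer error at most $B(R)$ whenever $R\le M$, where $M$ may be very large. Define
$$\rho(\Delta)=\min\big\{B^{-1}(\Delta),\ \sqrt{\Delta/\mu},\ M\big\},\tag{1}$$
omitting the middle term if $\mu=0$.

(I) Under the conditions of Theorems 1 and 3, the optimal inner error has order
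$$e_f\big(\max\{R,\rho(\Delta)\},N\big).$$
The lower bound holds for all randomized methods. One deterministic scheme attains it, with logarithmic overhead, without knowing $R$ or $\Delta$.

(II) Every method with the outer guarantee of Tikhonov regularization also has its inner bias $\eta\Delta$ (Corollary 1). An outer guarantee that is polynomial in $R$ and $1/N$ forces a loss in the inner exponent (Corollary 2 and Theorem 4).

(III) For strongly convex $g$, not knowing $R$ multiplies the nonsmooth inner complexity by the condition number of $g$ (Corollary 3).

**Table I.** Error bounds after $N$ calls, omitting logarithms.

| Ref. | Setting | Inner | Outer |
|---|---|---|---|
| [1] | nonsmooth, $X$ bounded | $N^{-(1/2-\delta)}$ | no rate |
| [2] | nonsmooth, $X$ bounded | $N^{-a}$ | $N^{-(1/2-a)}$ |
| [5], [6] | smooth | $N^{-a}$ | $N^{-(2-a)}$ |
| [9] | known bound $M$ | $e_f(M,N)$ | $e_g(M,N)$ |
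| This work | unknown $R$; upper and lower bounds | $e_f(\max\{R,\rho(\Delta)\},N)$ | $B(R)$ |

Section II presents the scheme and Section III analyzes it. Section IV proves the lower bounds. Section V applies them to regularization, and Section VI concludes.

**Notation.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $\mathcal P_Z$ is projection onto $Z$. We write $X_r=\{x\in X:\|x\|\le r\}$ and $\ell_h(x;y)=h(y)+\langle\tilde\nabla h(y),x-y\rangle$. Assumption 1 gives
$$\ell_h(x;y)\le h(x)\le\ell_h(x;y)+\tfrac{L_h}{1+\nu_h}\|x-y\|^{1+\nu_h}.\tag{2}$$

## II. Algorithm outline

### A. Proposed scheme

Fix $0<r_0\le M<\infty$ and put $\bar R=\max\{R,r_0\}$.

**Definition 1.** A *tolerance* is a continuous function $B:(0,\infty)\to(0,\infty)$ such that $B(r)/r$ is nondecreasing. A method is *$B$-accurate* if, on every instance with $R\le M$, its outer error is at most $B(\bar R)$ with probability at least $2/3$.

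A tolerance is an increasing bijection. We set $B^{-1}(0)=0$ and $B^{-1}(\infty)=\infty$.

The scheme solves (P) on balls of doubling radii and then selects one answer. Its inner routine is an accelerated level method of the type in [10], [11], and its use of bisection follows [9]. The comparison across radii is in the spirit of Lepskii's rule [19]. Throughout Sections II and III, $T\ge1$ is an integer and $e_h(r)$ means $e_h(r,T)$.

**Level$(\alpha,\beta,r)$.** Set $x_0=z_0=0$. For $k=1,\dots,T$, put $\tau_k=2/(k+1)$ and
$$\begin{aligned}
y_k&=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},\\
Z_k&=\{z\in X_r:\ell_f(z;y_k)\le\alpha,\ \ell_g(z;y_k)\le\beta\},\\
z_k&=\mathcal P_{Z_k}(z_{k-1}),\qquad x_k=(1-\tau_k)x_{k-1}+\tau_kz_k.
\end{aligned}$$
The run *fails* if some $Z_k$ is empty or if $\sum_k\|z_k-z_{k-1}\|^2>r^2$. Otherwise it returns $x_T\in X_r$.

**Search$_g(\alpha,r)$.** Let $W=\|\tilde\nabla g(0)\|r+L_gr^{1+\nu_g}$. Start with the interval $[g(0)-W,g(0)+W]$, and run Level with $\beta$ at its upper end. Then bisect on $\beta$: a success replaces the upper end, and a failure replaces the lower end. Stop when the length is at most $e_g(r)$, and return the point of the last successful run.

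The routine Search$_f(r)$ does the same for $f$, bisecting on $\alpha$ with $\beta=\infty$.

**Algorithm 1: penalized multi-radius level scheme (PML).**

1. For $j=0,\dots,J=\lceil\log_2(M/r_0)\rceil$, set $r_j=2^jr_0$ and compute
$$p^j=\mathrm{Search}_f(r_j),\qquad x^j=\mathrm{Search}_g(f(p^j),r_j),$$
$$b_j=g(\mathrm{Search}_g(\infty,r_j))-3e_g(r_j).$$
2. Call $j$ *plausible* if $f(x^j)\le\min_if(x^i)+5e_f(r_j)$.
3. Call $j$ *final* if it is plausible, $\|x^j\|\le r_j/2$, and $g(x^j)-b_j<\mu r_j^2/32$. Let $\bar\jmath$ be the first final index, or $J$ if there is none.
4. Among plausible $j\le\bar\jmath$, let $\hat\jmath$ minimize $g(x^j)+\frac12B(r_j/2)$. Return $\hat x=x^{\hat\jmath}$.

An index minimizing $f(x^j)$ is plausible, so Step 4 is well defined.

### B. Preliminaries

**Lemma 1 (Level routine).** If some $x\in X_r$ has $f(x)\le\alpha$ and $g(x)\le\beta$, then Level succeeds. Whenever it succeeds, $f(x_T)\le\alpha+2e_f(r)$ and $g(x_T)\le\beta+2e_g(r)$.

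*Proof.* Put $d_k=\|z_k-z_{k-1}\|$. Such an $x$ lies in every $Z_k$, so $\|z_k-x\|^2+d_k^2\le\|z_{k-1}-x\|^2$. Summing gives $\sum_k d_k^2\le r^2$.

Now consider a successful run. Let $h$ be either function, with finite level $\lambda$ and exponent $\nu$. By (2),
$$h(x_k)-\lambda\le(1-\tau_k)(h(x_{k-1})-\lambda)+\tfrac{L_h}{1+\nu}(\tau_kd_k)^{1+\nu}.$$
Multiply by $k(k+1)$ and sum. Using $2^\nu\le1+\nu$ and then Hölder's inequality,
$$T(T+1)(h(x_T)-\lambda)\le2L_hT^{1-\nu}\sum_kd_k^{1+\nu}\le2L_hT^{3(1-\nu)/2}r^{1+\nu}.\qquad\blacksquare$$

**Lemma 2 (One radius).** For every $j$,
$$\inf_Xg-3e_g(r_j)\le b_j\le\min_{X_{r_j}}g.$$
If $r_j\ge R$, then $f(x^j)\le f^*+5e_f(r_j)$ and $g(x^j)\le g^*+3e_g(r_j)$. In that case $j$ is plausible.

*Proof.* In each search, let $h_{\rm opt}$ be the minimum of the searched function $h$ over the points of $X_{r_j}$ that satisfy the other level. This set is nonempty, since it contains $p^j$.

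By (2), the initial interval contains $h_{\rm opt}$. By Lemma 1, the first run succeeds and the lower end never exceeds $h_{\rm opt}$. The returned point therefore satisfies $h\le h_{\rm opt}+3e_h(r_j)$. This proves the bounds on $b_j$.

If $r_j\ge R$, then $f^*\le f(p^j)\le f^*+3e_f(r_j)$. A least-norm solution of (P) is thus feasible for the second search, which gives the bound on $g(x^j)$. Lemma 1 gives $f(x^j)\le f(p^j)+2e_f(r_j)$. Plausibility follows from $f^*\le\min_if(x^i)$. ∎

## III. Convergence analysis of the PML scheme

**Theorem 1 (Upper bound).** Let $B$ be a tolerance with $B\ge24e_g$ on $[r_0,M]$. If $\mu>0$, let $T\ge28\sqrt{L_g/\mu}$. On every instance with $R\le M$, PML satisfies
$$g(\hat x)-g^*\le B(\bar R),\qquad f(\hat x)-f^*\le10\,e_f\big(32\max\{\bar R,\rho(\Delta)\}\big).$$
It makes $\mathcal O\big(T\log(HT)\log(2M/r_0)\big)$ calls, where $H=2+\max_{h\in\{f,g\}}\|\tilde\nabla h(0)\|/(L_hr_0^{\nu_h})$.

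*Proof.* Each search has $\mathcal O(\log(HT))$ runs of at most $T$ calls, which gives the count. Let $x^*$ be a solution of norm $R$. Let $j^*$ be the first index with $r_{j^*}\ge\bar R$, so that $r_{j^*}\le2\bar R$.

*Outer error.* The index $j=\min\{j^*,\bar\jmath\}$ is admissible in Step 4. We claim that $g(x^j)\le g^*+3e_g(2\bar R)$. For $j=j^*$ this is Lemma 2.

Otherwise $j$ is final and $r_j<R$. Suppose that $g(x^j)\ge g^*$. The segment from $x^j$ to $x^*$ contains a point $x'$ with $\|x'\|=r_j$ and $g(x')\le g(x^j)$. Since $\|x'-x^j\|\ge r_j/2$, strong convexity gives
$$g\big(\tfrac12(x'+x^j)\big)\le g(x^j)-\mu r_j^2/32<b_j.$$
This contradicts Lemma 2 and proves the claim.

Since $3e_g(2\bar R)\le12e_g(\bar R)\le B(\bar R)/2$, Step 4 yields
$$g(\hat x)+\tfrac12B(r_{\hat\jmath}/2)\le g^*+B(\bar R).\tag{3}$$

*Selected radius.* Clearly $r_{\hat\jmath}\le2M$. If $\Delta<\infty$, put $S=\max\{\bar R,B^{-1}(\Delta)\}$. By (3),
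$$B(r_{\hat\jmath}/2)\le2\Delta+2B(\bar R)\le4B(S)\le B(4S).$$
Hence $r_{\hat\jmath}\le8S$.

If $\mu>0$, consider any $j\le J$ with $r_j\ge16\max\{\bar R,\sqrt{\Delta/\mu}\}$. Both $\Delta$ and $3e_g(r_j)$ are at most $\mu r_j^2/256$. So $g(x^j)$ and $g(x^*)$ are at most $\inf_Xg+\mu r_j^2/128$. Strong convexity at their midpoint gives $\|x^j-x^*\|\le r_j/4$, and therefore $\|x^j\|\le r_j/2$. Moreover,
$$g(x^j)-b_j\le\Delta+6e_g(r_j)<\mu r_j^2/32.$$
Every such $j$ is thus final, and $r_{\hat\jmath}\le32\max\{\bar R,\sqrt{\Delta/\mu}\}$.

Together, these bounds give $r_{\hat\jmath}\le32\max\{\bar R,\rho(\Delta)\}$.

*Inner error.* Since $\hat\jmath$ is plausible,
$$f(\hat x)\le f(x^{j^*})+5e_f(r_{\hat\jmath})\le f^*+5e_f(2\bar R)+5e_f(r_{\hat\jmath}).\qquad\blacksquare$$

## IV. Optimal rate of convergence

We construct two instances that $N$ calls cannot distinguish. In one, the starting point solves (P). In the other, a distant minimizer of $f$ has a much smaller outer value. The outer guarantee forces the method to move in both instances, and the move is costly in the first.

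The construction builds on maxima of hidden linear forms [14], local smoothing [15], random frames [16], and margins proportional to the norm [17]. Smoothing at a fixed scale would reveal the hidden directions near the starting point, so we use a homogeneous smoothing.

Put $m=N+1$, $\theta=m/(m+1)$ and $\nu=\nu_f$. Then $\theta^m\ge1/3$ and $\theta^{m+1}\ge1/4$. For $u\in\mathbb R^m$ and $k\le m$, define
$$\Gamma_k(u)=\min_{\lambda\ge0}\Big(\lambda^2+m\sum_{i\le k}(u_i-\lambda)_+^2\Big)^{1/2},\qquad\Phi_k=\frac{\Gamma_k^{1+\nu}}{1+\nu}.$$
Write $\Gamma=\Gamma_m$ and $\Phi=\Phi_m$.

**Lemma 3 (Homogeneous smoothing).**

- (a) Each $\Gamma_k$ is convex, nondecreasing in each coordinate, and $1$-Lipschitz. Also, $\theta(\max_iu_i)_+\le\Gamma(u)\le(\max_iu_i)_+$.
- (b) If $u_i\le\theta(u_k)_+$ for all $i>k$, then $\Gamma(u)=\Gamma_k(u)$.
- (c) If $\nu>0$, then $\Phi$ is differentiable, $\|\nabla\Phi\|\le\Gamma^\nu$, and $\|\nabla\Phi(u)-\nabla\Phi(u')\|\le3m^\nu\|u-u'\|^\nu$.

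*Proof.* The minimizer defining $\Gamma_k$ satisfies $\lambda=m\sum_{i\le k}(u_i-\lambda)_+$. Hence $\lambda\ge\theta(u_i)_+$ for all $i\le k$, which gives the lower bound in (a). It also gives (b), because the additional terms are nonnegative and vanish at this $\lambda$.

The choice $\lambda=(\max_iu_i)_+$ gives the upper bound. The minimized expression is jointly convex and positively homogeneous in $(\lambda,u)$, and nondecreasing in $u$. Thus $\Gamma_k$ is monotone and sublinear, and $\Gamma_k(u)-\Gamma_k(u')\le\Gamma_k(u-u')\le\|u-u'\|$.

For (c), note that $\Gamma^2/2$ is the Moreau envelope of $(\max_iu_i)_+^2/2$ with parameter $1/m$. Its gradient is therefore $m$-Lipschitz. We have $\nabla\Phi=\Gamma^\nu\nabla\Gamma$ where $\Gamma>0$, and $\nabla\Phi=0$ elsewhere.

Let $d=\|u-u'\|$ and $0<\Gamma(u)\le\Gamma(u')$. The Lipschitz bounds on $\Gamma\nabla\Gamma$ and $\Gamma$ give
$$\|\nabla\Gamma(u')-\nabla\Gamma(u)\|\le\min\Big\{2,\frac{(m+1)d}{\Gamma(u')}\Big\}\le2\Big(\frac{md}{\Gamma(u')}\Big)^\nu.$$
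Combining this with $\Gamma(u')^\nu-\Gamma(u)^\nu\le d^\nu$ proves (c). If $\Gamma(u)=0$, use $\|\nabla\Phi(u')\|\le d^\nu$ instead. ∎

Let $v_1,\dots,v_m\in\mathbb R^{n'}$ be orthonormal. For $w=(y,z)\in\mathbb R\times\mathbb R^{n'}$, set
$$u_i(w)=\langle v_i,z\rangle+\frac{\theta^i}{\sqrt m}\Big(y+\frac{\theta^i}3\|w\|\Big),\qquad F(w)=\Phi(u(w)).$$
Define $F^0$ in the same way, with $v_m$ replaced by $0$.

**Lemma 4 (Two hard functions).**

- (a) $F$ and $F^0$ are convex, nonnegative, and zero at $0$. They satisfy Assumption 1(b) with exponent $\nu$ and constant $14m^\nu$.
- (b) For each $y>0$ there is $z$ with $\|z\|=2y$ and $F(y,z)=0$.
- (c) $F^0(y,z)\ge\frac12\big(y_+/(4\sqrt m)\big)^{1+\nu}$.

*Proof.* (a) Each $u_i$ is convex, so convexity follows from Lemma 3(a). The map $u$ vanishes at $0$ and has Lipschitz constant at most $\sqrt2+1/3\le2$. This settles the case $\nu=0$.

Let $\nu>0$. At $w\neq0$, the Jacobian of $u$ is a constant matrix plus $cw^T/\|w\|$, where $\|c\|\le1/3$. Take $0<\|w\|\le\|w'\|$ and $d=\|w-w'\|$. The two Jacobians differ by at most $\frac23\min\{1,d/\|w'\|\}$. By Lemma 3(c),
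$$\|\nabla F(w)-\nabla F(w')\|\le2\cdot3m^\nu(2d)^\nu+\tfrac23\Big(\frac d{\|w'\|}\Big)^\nu(2\|w\|)^\nu\le14m^\nu d^\nu.$$
For $w=0$, use $\nabla F(0)=0$ and $\|\nabla F(w')\|\le2(2d)^\nu$. The same proof applies to $F^0$.

(b) Take $z=-(2y/\sqrt m)\sum_iv_i$. Then $\sqrt m\,u_i\le(-2+1+\sqrt5/3)y<0$ for every $i$.

(c) Without $v_m$ we have $u_m\ge\theta^my/\sqrt m$. Apply Lemma 3(a). ∎

**Lemma 5 (Indistinguishability).** Let $\varepsilon=1/(60(m+1))$ and $n'\ge m+6m^3/\varepsilon^2$. Draw the orthonormal frame $(v_i)$ uniformly at random. Suppose that a method makes $N$ queries for the value and least-norm subgradient of $F$, and outputs $\hat w=(\hat y,\hat z)$. With probability at least $5/6$, its run is identical to its run on $F^0$, and
$$F(\hat w)\ge\tfrac12\big(\hat y_+/(4\sqrt m)\big)^{1+\nu}.\tag{4}$$

*Proof.* Let $F_k=\Phi_k\circ u$, which depends only on $v_1,\dots,v_k$. Suppose that
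$$|\langle v_i,z\rangle|\le\varepsilon\|w\|/\sqrt m\quad\text{for all }i\ge k.\tag{5}$$
We claim that, for $k\le N$, the functions $F$, $F^0$ and $F_k$ give the same answer at $w$. At $w=0$ all the answers are zero.

For $w\ne0$, put $\xi_i=y+\theta^i\|w\|/3$ and $\xi=\xi_k-3\varepsilon\|w\|$. For $i>k$,
$$\xi_k-\xi_i\ge\frac{\|w\|}{9(m+1)}>6\varepsilon\|w\|.$$
Since $\theta^k,\theta^i\ge1/3$, condition (5) gives $\sqrt m\,u_k\ge\theta^k\xi$ and
$$\sqrt m\,u_i\le\theta^i(\xi_i+3\varepsilon\|w\|)<\theta^i\xi\le\theta^{k+1}\xi_+\le\theta\sqrt m\,(u_k)_+.$$
The same holds with $v_m$ replaced by $0$. The strict inequalities $u_i<\theta(u_k)_+$ persist near $w$. By Lemma 3(b), the three functions agree near $w$, which proves the claim.

Consider an auxiliary run whose $k$th query $w_k$ is answered using $F_k$. Denote its output by $w_m$. The point $w_k$ depends only on the random seed and on $v_1,\dots,v_{k-1}$. Given these, each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n'-m$.

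By Chebyshev's inequality, (5) fails for a given pair $(k,i)$ with probability at most $m/(\varepsilon^2(n'-m))$. There are at most $m^2$ pairs. So with probability at least $5/6$, (5) holds at $w_k$ for every $k\le m$.

On this event, induction shows that both actual runs equal the auxiliary run. Finally, (5) for $k=m$ gives
$$\sqrt m\,u_m(\hat w)\ge\theta^m\hat y+(1/27-\varepsilon)\|\hat w\|\ge\theta^m\hat y,$$
and (4) follows from Lemma 3(a). ∎

We now add one coordinate. For $x=(t,y,z)$, $w=(y,z)$, and positive numbers $s,\rho,D$, define
$$\begin{aligned}
f(x)&=\frac{L_f}{16}\Big(m^{-\nu}F(w)+\frac{(t-sy/\rho)_+^{1+\nu}}{1+\nu}\Big),\\
g(x)&=D\,|1-t/s|^{1+\nu_g}+\frac\mu2\|w\|^2.
\end{aligned}\tag{6}$$
Define $f^0$ by using $F^0$ in place of $F$. Take $X=\mathbb R^n$ with $n=n'+2=\mathcal O(N^5)$. The oracle uses the least-norm subgradient of each summand.

**Theorem 2 (Inner–outer dichotomy).** Suppose that
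$$s\le\rho,\qquad3D\le L_gs^{1+\nu_g},\qquad20\mu\rho^2\le D.\tag{7}$$
Then both pairs satisfy Assumption 1 and have inner optimal value $0$. The instance $(f,g)$ has $R\le4\rho$ and $\Delta\le D/8$. The instance $(f^0,g)$ has $R=0$ and $\Delta=D$.

Suppose also that, for every frame, an $N$-call method has outer error less than $D/8$ on $(f,g)$ with probability at least $2/3$. Then, for some frame, its inner error on $(f^0,g)$ is at least
$$2^{-15}\min\big\{e_f(\rho,N),\ L_fs^{1+\nu_f}\big\}\tag{8}$$
with probability at least $1/2$.

*Proof.* The second summand inside the parentheses in (6) has subgradients with Hölder constant at most $2$. By Lemma 4(a), $f$ and $f^0$ have constant $L_f$.

If $\mu=0$, then $g$ has constant $(1+\nu_g)2^{1-\nu_g}D/s^{1+\nu_g}\le L_g$. If $\mu>0$, the eigenvalues of its Hessian are $2D/s^2$ and $\mu$, and both lie in $[\mu,L_g]$.

*The distant solution.* By Lemma 4(b), $f$ vanishes at a point $\bar x=(s,\rho,\bar z)$ with $\|\bar z\|=2\rho$. Hence
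$$0\le g^*\le g(\bar x)=\tfrac52\mu\rho^2\le D/8.$$
Some solution lies within $\sqrt5\rho$ of $(s,0,0)$. For $\mu=0$ take $\bar x$, and for $\mu>0$ use strong convexity. Thus $R\le4\rho$.

Every point with $t\le s/2$ has $g\ge D/4$. So the output on $(f,g)$ has $\hat t>s/2$ with probability at least $2/3$.

*The solution at the start.* If $f^0(x)=0$, then $y\le0$ by Lemma 4(c), and therefore $t\le0$. Such a point has $g(x)\ge D=g(0)$. So $0$ solves $(f^0,g)$, and $\Delta=D$.

Average over the frame and apply Lemma 5. For some frame, the output on $(f^0,g)$ has $\hat t>s/2$ with probability at least $2/3-1/6=1/2$.

Consider such an output. If $\hat y\ge\rho/4$, then Lemma 4(c) and $m\le2N$ give
$$f^0(\hat x)\ge\frac{L_f}{32m^\nu}\Big(\frac\rho{16\sqrt m}\Big)^{1+\nu}\ge2^{-15}e_f(\rho,N).$$
Otherwise $\hat t-s\hat y/\rho>s/4$, and $f^0(\hat x)\ge2^{-9}L_fs^{1+\nu}$. ∎

**Theorem 3 (Matching lower bound).** Let $B$ be a tolerance. Let $r\in[r_0,M]$ and $D>0$ satisfy
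$$\mu r^2\le2D,\qquad3D\le L_g\big(\rho(D)/40\big)^{1+\nu_g}.\tag{9}$$
For every $B$-accurate $N$-call method, there is an instance with $R\le r$ and $\Delta\le D$ on which, with probability at least $1/2$,
$$f(\hat x)-f^*\ge2^{-26}\,e_f\big(\max\{r,\rho(D)\},N\big).$$

*Proof.* Suppose first that $\rho(D)>10r$. Take $s=\rho=\rho(D)/40$, so that (7) holds. The instance $(f,g)$ has $\bar R\le\rho(D)/10\le M$, and
$$B(\bar R)\le B(\rho(D))/10\le D/10.$$
Theorem 2 now gives the claim.

If $\rho(D)\le10r$, use the inner function $z\mapsto\frac{L_f}{16}m^{-\nu}F(r/2,z)$ and the outer function $\mu\|z\|^2/2$. By Lemma 4(b), this instance has $f^*=0$, $R\le r$ and $\Delta\le\mu r^2/2\le D$. By (4), its inner error is at least $2^{-15}e_f(r,N)$ with probability at least $5/6$. ∎

**Remark 1.** Theorems 1 and 3 establish contribution (I). The instances in Theorem 3 have $H\le2+M/r_0$, so the overhead of PML on them is logarithmic. The first condition in (9) prevents $g$ alone from locating the solution. The second says that $g$ can vary by $D$ within distance $\rho(D)/40$. For $\mu=0$ and fixed $D$, both hold once $M$ and $B^{-1}(D)$ are large.

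**Remark 2.** Theorem 2 remains valid if the method is told $f^*$ and the whole function $g$. Its instances are convex programs with the single constraint $f(x)\le0$, so it also bounds constraint violation from below.

## V. Application to regularization schemes

Except in Corollary 3, let $\mu=0$, $\nu_f=\nu_g=\nu$ and $p=(1+3\nu)/2$. Guarantees are required to hold with probability at least $2/3$, and lower bounds hold with probability at least $1/2$.

For a convex $L$-smooth $h$, accelerated projected gradient descent gives $h(\hat x)-h(x)\le2L\|x\|^2/N^2$ for every $x\in X$ [20]. Let $\nu=1$, and apply this to $f+\eta g$ with $\eta\le L_f/L_g$, taking $x$ to be a least-norm solution of (P). The result is the usual pair of estimates
$$g(\hat x)-g^*\le\frac{4e_f(R,N)}\eta,\qquad f(\hat x)-f^*\le4e_f(R,N)+\eta\Delta.\tag{10}$$
The first estimate forces the bias in the second, whatever the method.

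**Corollary 1 (Tikhonov bias).** Let $\nu\in[0,1]$ and $\eta N^p\ge3072L_f/L_g$. Suppose that an $N$-call method satisfies the first estimate in (10) on all instances. Then, for every $D>0$, its inner error is at least $2^{-25}\eta D$ on some instance with $R=0$ and $\Delta=D$.

*Proof.* Choose $s=\rho$ with $e_f(\rho,N)=\eta D/1024$. Then (7) holds, and $4e_f(4\rho,N)/\eta\le D/16$. Apply Theorem 2. ∎

Next fix $q\ge1+\nu$, and let $G=\max_h\|\tilde\nabla h(0)\|$. Call a pair $a,b>0$ *attainable* if there are $N$-call methods, one for each $N$, such that
$$f(\hat x)-f^*\le C_1(R,\Delta,G)N^{-a},\qquad g(\hat x)-g^*\le C_2(\Delta,G)(1+R)^qN^{-b}$$
on all instances with $\Delta<\infty$. Here $C_1$ and $C_2$ are arbitrary finite functions.

**Corollary 2 (Attainable exponents).** Every attainable pair satisfies
$$a+\frac{1+\nu}q\,b\le p.\tag{11}$$
Conversely, if $q>1+\nu$, $b<p$ and (11) is strict, then $(a,b)$ is attainable.

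*Proof.* Use Theorem 2 with $s=1$, $D=L_g/3$ and $\rho=cN^{b/q}$. The values of $G$ and $\Delta$ on the two instances do not depend on $N$. For small $c$ and large $N$, the outer error on $(f,g)$ is below $D/8$. Hence
$$C_1(0,D,G)N^{-a}\ge2^{-15}L_f\min\{1,\rho^{1+\nu}N^{-p}\},$$
which implies (11).

For the converse, choose $b'\in(b,p)$ such that (11) remains strict. Run PML with
$$r_0=1,\qquad B(r)=24L_gr^qT^{-b'},\qquad M=T^{p/(q-1-\nu)}.$$
Given $G$, the budget permits $T$ of order $N/\log^2N$. For the finitely many smaller budgets, return $0$, whose errors are at most $GR$.

If $R\le M$, Theorem 1 gives both bounds. If $R>M$, then $\|\hat x\|\le2R$. By (2), both errors are then $\mathcal O(R^{1+\nu})=\mathcal O(R^qT^{-p})$, with a constant depending on $G$. ∎

For $q=1+\nu$, which is the single-level dependence on $R$, condition (11) reads $a+b\le1/2$ for nonsmooth problems and $a+b\le2$ for smooth ones. These are the lines on which the regularization schemes in Table I lie. Crossing them requires a worse dependence on $R$.

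**Corollary 3 (Strongly convex outer function).** Let $\mu>0$ and $\kappa=L_g/\mu\ge60$. Consider instances with $X=\mathbb R^n$ in which the starting point minimizes $g$.

- (a) Under the conditions of Theorem 1 with $B=24e_g$, PML has inner error $\mathcal O(e_f(\sqrt\kappa\,\bar R,T))$.
- (b) Suppose that an $N$-call method has outer error at most $Ce_g(\bar R,N)$ on all such instances, and $N^2>2C\kappa$. For every $s\ge r_0$, there is such an instance with $R=s$ on which its inner error is at least (8) with $\rho=s\sqrt{\kappa/60}$.

*Proof.* Part (a) follows from $\Delta\le L_gR^2/2$. For (b), take $D=L_gs^2/3$, so that (7) holds. Translate the instances (6) so that $(s,0,0)$ becomes the starting point. This is permitted because Theorem 2 places no restriction on queries.

Now $(f^0,g)$ has $R=s$, and $(f,g)$ has $\bar R\le\sqrt5\rho$. The outer error on $(f,g)$ is at most $C\kappa D/(4N^2)<D/8$, so Theorem 2 applies. ∎

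For nonsmooth $f$, a small inner error $\epsilon$ thus costs order $\kappa L_f^2R^2/\epsilon^2$ calls, up to logarithms. If $R$ is known, Lemma 2 removes the factor $\kappa$.

So far the hard instances have depended on $N$. In Hilbert space, one instance suffices for all iterations. The smooth case below is a weighted version of Nesterov's chain [18].

**Theorem 4 (One instance, all iterations).** Let $\nu\in\{0,1\}$, $L_f=L_g=4$ and $X=\ell^2$. Let $a,b>0$ satisfy (11) with equality. Suppose that a deterministic method outputs $\hat x_k$ after $k$ calls, and that
$$g(\hat x_k)-g^*\le C(1+R)^qk^{-b}$$
for all $k$ and all instances. Then there are $c>0$ and one instance with $R=0$ and $\Delta=1$ such that
$$f(\hat x_k)-f^*\ge ck^{-a}\quad\text{for all large }k.$$
For $\nu=1$, this instance has $f(x)=\frac12\|Ax\|^2$ with $A$ a bounded linear operator.

*Proof.* We construct orthonormal vectors $v_0,v_1,\dots$, starting from any unit vector $v_0$. Write $\xi_i=\langle v_i,x\rangle$, and let $g(x)=|1-\xi_0|^{1+\nu}$. For $\sigma\in(0,1]$, put $\omega_0=1$ and $\omega_i=\sigma i^{b/q-1/2}$ for $i\ge1$. With $c_i=\min\{\omega_{i-1},\omega_i\}^2$, define
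$$f_k(x)=\begin{cases}\displaystyle\max_{1\le i\le k}(\omega_i\xi_0-\xi_i)_+,&\nu=0,\\[2mm]\displaystyle\frac12\sum_{i=1}^kc_i\Big(\frac{\xi_{i-1}}{\omega_{i-1}}-\frac{\xi_i}{\omega_i}\Big)^2,&\nu=1,\end{cases}$$
and $f=\sup_kf_k$. For $\nu=0$ these functions are $\sqrt2$-Lipschitz. For $\nu=1$ they have the form $\frac12\|Ax\|^2$ with $\|A\|\le2$.

When the method makes its $k$th query $x_k$, choose $v_k$ orthogonal to the earlier $v_i$ and to all queries and outputs so far. Answer using $f_k$, except that a repeated query receives its earlier answer.

At $x_k$ we have $\xi_i=0$ for all $i\ge k$, so $f(x_k)=f_k(x_k)$. For $\nu=0$ this uses the fact that $\omega_i=\sigma i^{-a}$ decreases. Since $f_k\le f_j\le f$ for $j\ge k$, the answer is valid for every such $f_j$ and for $f$. Thus $\hat x_k$ is the output on both $(f_k,g)$ and $(f,g)$.

Both $f_k$ and $g$ vanish at $\sum_{i=0}^k\omega_iv_i$. This point has norm at most $1+C'\sigma k^{b/q}$, where $C'$ depends only on $b/q$. For small $\sigma$ and all large $k$, the outer guarantee on $(f_k,g)$ therefore forces $\xi_0(\hat x_k)\ge1/2$. By construction, $\xi_{k+1}(\hat x_k)=0$.

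For $\nu=0$ we obtain $f(\hat x_k)\ge\omega_{k+1}/2$. For $\nu=1$, telescoping and the Cauchy–Schwarz inequality give
$$\tfrac14\le2f(\hat x_k)\sum_{i\le k+1}c_i^{-1}.$$
The sum is $\mathcal O(k^a)$, because $c_i^{-1}=\mathcal O(i^{a-1})$.

Finally, $f(x)=0$ implies $\xi_i\ge\omega_i\xi_0$ for all $i$. Since $\sum_i\omega_i^2=\infty$, Bessel's inequality forces $\xi_0\le0$. Hence $0$ solves $(f,g)$, with $f^*=0$ and $\Delta=1$. ∎

## VI. Conclusion

Without a good bound on the solution, the inner error in (P) is governed by the radius $\rho(\Delta)$ in (1). This is the distance within which a better minimizer could be hidden and would still matter to the outer guarantee. A method pays for that radius even when it starts at the solution. The parameter choice that motivated [1] therefore has a counterpart in every first-order method. A known bound $M$ or modulus $\mu$ caps the radius and restores the single-level exponent, at the cost shown in Theorem 3.

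PML has nested loops and a logarithmic overhead. It remains open whether a single-loop or block coordinate scheme attains the same bound for every tolerance.
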